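\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\A}{\op{A}}
\newcommand{\B}{\op{B}}
\newcommand{\E}{\op{E}}
\newcommand{\Pn}{\op{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gr}{\xrightarrow{gr}}
\newcommand{\ii}{\mathrm{i}}

\title{A Short Proof of Convergence for Numerical Integration\\
by Truncation of a Self-Adjoint Infinite Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The integral of a composite function $f(g)$ can be approximated by applying $f$
to a truncated matrix of the operator of multiplication by $g$. Sarmavuori and
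S\"arkk\"a used strong resolvent convergence to show that the approximations
converge for quadratically bounded, Riemann--Stieltjes integrable $f$. Their
proof takes the infinite matrix to be self-adjoint on its maximal domain. Under
this assumption, we give a direct proof in two steps: we cut a vector into
approximate eigenvectors to treat Lipschitz functions, and we then enclose $f$
between two Lipschitz functions. The proof uses neither resolvents, nor the
Stone--Weierstrass theorem, nor convergence theorems for measures, and it applies
to general self-adjoint operators. The assumption on the matrix is not automatic,
and an explicit example shows that the theorem is false if it is simply omitted.
Our proof needs only a weaker condition, which is also necessary for all matrix
elements to converge to the correct limits.
\end{abstract}

\section{Introduction}

This note concerns a matrix method \cite{SS19} for computing
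\begin{equation}\label{eq:integral}
  I=\int_\Omega f(g(\bm x))\,w(\bm x)\,d\bm x ,
\end{equation}
where $w$ is a probability density on $\Omega\subset\R^d$, and the inside function
$g$ and the outside function $f$ are real. Choose a complete orthonormal system
$\phi_0=1,\phi_1,\ldots$ of $\op L^2_w(\Omega)$ such that every $g\,\phi_i$ lies in
$\op L^2_w(\Omega)$. The operator $\op M[g]$ of multiplication by $g$ then has the
truncated matrices
\begin{equation}\label{eq:elements}
  [\bm M_n[g]]_{i,j}=\int_\Omega\overline{\phi_i}\,g\,\phi_j\,w\,d\bm x,
  \qquad 0\le i,j\le n,
\end{equation}
and the method returns $[f(\bm M_n[g])]_{0,0}$. Gaussian quadrature is the case of
$g(x)=x$ with a polynomial basis.

The main theorem of Sarmavuori and S\"arkk\"a \cite[Section~3.4, Theorem~19]{SS}
allows both $f$ and $g$ to be unbounded. It says that
$[f(\bm M_n[g])]_{0,0}\to I$ when $|f(t)|\le a+b\,t^2$ and $f$ is
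Riemann--Stieltjes integrable with respect to $\op M[g]$, and it includes a version
for products of two linearly bounded functions. Their proof passes through strong
resolvent convergence, spectral projections, step functions, and several theorems
on dominated convergence.

One hypothesis needs attention. Section~2 of \cite{SS} asserts that the infinite
matrix, on its maximal domain, is self-adjoint and is a copy of the operator, and
the proofs rely on this. We call this property (S). It does not follow from the
conditions on the basis given above, and with those conditions alone the theorem
is false (Section~\ref{sec:example}). We therefore prove the theorem under (S), and
in fact under a weaker condition (G). The classical definition of a matrix
representation contains a requirement of this kind \cite[Section~47]{AG}, and
Fischer, Burgarth, and Lonigro \cite{FBL} have shown how truncation can fail
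without one.

The shortest proof that we can assemble from the literature has four stages. A core
gives strong resolvent convergence \cite[Theorem~VIII.25(a)]{RS}. The
Stone--Weierstrass theorem and a cut-off extend this to bounded continuous
functions \cite[Theorem~VIII.20(b)]{RS}. A sandwich argument admits
discontinuities. Finally, a tail estimate or a division by $t-\ii$ admits growth.
For related results on unbounded continuous functions, see Kadison \cite{Kadison}
and Simon \cite{Simon}, and for a recent survey, see \cite{Duran}.

We replace these stages by two elementary estimates. The first rests on a simple
count. If a bounded part of the spectrum is cut into $m$ equal intervals, then on
each piece of a vector a Lipschitz function of the operator acts as a constant, up
to a relative error $O(1/m)$. The pieces are orthogonal, so the errors add up to
$O(1/\sqrt m)$. The second estimate deals with discontinuity and growth together,
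by means of Lipschitz envelopes.

These devices have a history. The closest argument that we know is due to Brown
\cite[Lemma~2.4]{Brown}, who subdivides the spectrum and sums local estimates for
weakly convergent nets of bounded operators. The factor $1/\sqrt m$ appears in the
proof of the Weyl--von Neumann theorem \cite[Chapter~X, Section~2]{Kato}, and a
kindred principle describes the common range of the operators $\op T-\lambda$ for
normal $\op T$ \cite{Johnson,PV}. The envelopes are those of Pasch and Hausdorff
\cite{Hausdorff}. The factorisation leading from linear to quadratic growth is a
variant of the one in \cite{SS}.

The note offers three things:
\begin{enumerate}
\item A short, self-contained proof of the main theorem of \cite{SS} and of its
  versions for general self-adjoint operators, under (S) or (G).
\item A proof that (G) is exactly the condition for convergence of all matrix
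  elements.
\item An example, with bounded Lipschitz $f$, in which (G) fails and the method
  converges to a wrong value.
\end{enumerate}
We do not treat the further theorems of \cite{SS} on faster growth and on singular
endpoints, which have additional hypotheses.

Section~\ref{sec:prelim} explains the conditions (S) and (G).
Section~\ref{sec:convergence} contains the proof, Section~\ref{sec:example} the
example, and Section~\ref{sec:conclusions} a summary.

\section{Preliminaries}\label{sec:prelim}

Let $\A$ be a self-adjoint operator in a complex Hilbert space $\op H$, with domain
$\op D(\A)$ and spectral measure $\E$. Inner products are linear in the second
argument. For $v\in\op H$, put $\mu_v(J)=\|\E(J)\,v\|^2$. The spectral theorem gives
$\|f(\A)\,v\|^2=\int|f|^2\,d\mu_v$, and hence
\begin{equation}\label{eq:monotone}
  |f|\le|h| \quad\Longrightarrow\quad \|f(\A)\,v\|\le\|h(\A)\,v\| .
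\end{equation}
We read $\langle u,f(\A)\,v\rangle$ as the integral $\int f\,d\langle u,\E\,v\rangle$.

For numerical integration, only two elementary cases of the spectral theorem are
needed. One is the diagonalisation of a Hermitian matrix. The other is
$\A=\op M[g]$, where $f(\A)\,v=f(g)\,v$ and $\E(J)\,v=\chi_J(g)\,v$. In that case
$\mu_1$ is the distribution of $g$ under $w$, and every $\mu_v$ is absolutely
continuous with respect to it.

Our regularity assumption on $f$ is continuity $\mu_v$-almost everywhere. For
locally bounded $f$, it follows from the Riemann--Stieltjes integrability assumed
in \cite{SS}; see Appendix~\ref{app}. Functions of operators are taken to be
measurable for the spectral measures concerned. This is automatic for finite
matrices, and it holds for $\mu_v$ under our regularity assumption.

\subsection{Graph convergence}

Let $\op H_n$ be closed subspaces of $\op H$ whose orthogonal projections $\Pn$ tend
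strongly to the identity, and let $\A_n$ be a self-adjoint operator in $\op H_n$.

\begin{definition}
We write $u_n\gr u$ if $u\in\op D(\A)$, $u_n\in\op D(\A_n)$ for large $n$,
$u_n\to u$, and $\A_n u_n\to\A\,u$. Condition (G) is the following:
\begin{equation}\tag{G}
  \text{for every } u\in\op D(\A) \text{ there is a sequence } u_n\gr u .
\end{equation}
\end{definition}

This is the usual strong graph convergence \cite[Section~VIII.7]{RS}. Note that the
relation $u_n\gr u$ is preserved by sums and differences.

\subsection{Infinite matrices}\label{sec:matrices}

Let $\phi_0,\phi_1,\ldots\in\op D(\A)$ be a complete orthonormal system. The
\emph{truncations} of $\A$ are the operators $\A_n=\Pn\,\A|_{\op H_n}$, where
$\op H_n=\operatorname{span}\{\phi_0,\ldots,\phi_n\}$. For $\A=\op M[g]$, the matrix
of $\A_n$ is \eqref{eq:elements}. Let $\op V=\bigcup_n\op H_n$. If $v\in\op V$, then
$\A_nv=\Pn\,\A\,v$ for large $n$, so the constant sequence satisfies
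\begin{equation}\label{eq:constant}
  v\gr v \qquad (v\in\op V).
\end{equation}

The infinite matrix $(\langle\phi_k,\A\,\phi_j\rangle)_{k,j}$ sends the coordinates
of $\psi\in\op H$ to the sequence $(\langle\A\,\phi_k,\psi\rangle)_k$. On its maximal
domain it extends $\A$. A self-adjoint operator has no proper self-adjoint
extension, so the matrix is self-adjoint on that domain exactly when
\begin{equation}\tag{S}
  \sum_k|\langle\A\,\phi_k,\psi\rangle|^2<\infty
  \quad\Longrightarrow\quad \psi\in\op D(\A).
\end{equation}
The space $\op V$ is a \emph{core} if it is dense in the Hilbert space $\op D(\A)$
with the graph inner product $\langle u,\psi\rangle+\langle\A\,u,\A\,\psi\rangle$. The
next fact is standard, and we include its proof.

\begin{lemma}\label{lem:core}
If {\rm(S)} holds, then $\op V$ is a core. If $\op V$ is a core, then the truncations
satisfy {\rm(G)}.
\end{lemma}

\begin{proof}
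Let $r\in\op D(\A)$ be orthogonal to $\op V$ in the graph inner product, so that
$\langle\A\,\phi_k,\A\,r\rangle=-\langle\phi_k,r\rangle$ for all $k$. By (S),
$\A\,r\in\op D(\A)$, and then $\A^2r=-r$. Thus $\|\A\,r\|^2=-\|r\|^2$ and $r=0$.

If $\op V$ is a core and $u\in\op D(\A)$, choose $u_n\in\op H_n$ with $u_n\to u$ and
$\A\,u_n\to\A\,u$. Then $\A_nu_n=\Pn\,\A\,u_n\to\A\,u$.
\end{proof}

\section{Convergence}\label{sec:convergence}

We widen the class of outside functions in turn. Lipschitz functions come first,
in Section~\ref{sec:lipschitz}, and discontinuous functions of linear growth follow
in Section~\ref{sec:discontinuous}. The main theorem is deduced in
Section~\ref{sec:quadratic}. Section~\ref{sec:necessity}, on which the proof does
not depend, examines condition (G).

\subsection{Convergence for Lipschitz functions}\label{sec:lipschitz}

\begin{lemma}\label{lem:lipschitz}
Assume {\rm(G)}, and let $v_n\gr v$. If $|f(s)-f(t)|\le L\,|s-t|$ for all $s,t\in\R$,
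then $f(\A_n)\,v_n\to f(\A)\,v$.
\end{lemma}

\begin{proof}
Let $\psi_n\gr\psi$ and $c\in\R$. Comparing $f$ with the constant $f(c)$ by
\eqref{eq:monotone} gives
\[
  \|f(\A_n)\,\psi_n-f(\A)\,\psi\|
  \le L\,\|(\A_n-c)\,\psi_n\|+|f(c)|\,\|\psi_n-\psi\|+L\,\|(\A-c)\,\psi\| .
\]
Therefore
\begin{equation}\label{eq:local}
  \limsup_{n\to\infty}\|f(\A_n)\,\psi_n-f(\A)\,\psi\|\le 2L\,\|(\A-c)\,\psi\| .
\end{equation}

Divide $[-R,R)$ into equal half-open intervals $J_1,\ldots,J_m$ with midpoints
$c_1,\ldots,c_m$. Put $J_0=\R\setminus[-R,R)$ and $c_0=0$. The vectors
$\psi_k=\E(J_k)\,v$ lie in $\op D(\A)$, are orthogonal, and add up to $v$. For
$k\ge1$, use (G) to choose $\psi_{k,n}\gr\psi_k$. Then also
\[
  \psi_{0,n}:=v_n-\sum_{k=1}^m\psi_{k,n}\gr\psi_0 .
\]
Apply \eqref{eq:local} to each $\psi_k$ with $c=c_k$, and add. Since
$|t-c_k|\le R/m$ on $J_k$ for $k\ge1$, the Cauchy--Schwarz inequality yields
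\begin{align*}
  \limsup_{n\to\infty}\|f(\A_n)\,v_n-f(\A)\,v\|
  &\le 2L\Bigl(\|\A\,\psi_0\|+\frac Rm\sum_{k=1}^m\|\psi_k\|\Bigr)\\
  &\le 2L\Bigl(\|\E(J_0)\,\A\,v\|+\frac{R\,\|v\|}{\sqrt m}\Bigr).
\end{align*}
Let $m\to\infty$ and then $R\to\infty$.
\end{proof}

\subsection{Convergence for discontinuous functions}\label{sec:discontinuous}

\begin{theorem}\label{thm:linear}
Assume {\rm(G)}, and let $v_n\gr v$. If $f:\R\to\R$ is continuous $\mu_v$-almost
everywhere and $|f(t)|\le a+b\,|t|$ for all $t$, then $f(\A_n)\,v_n\to f(\A)\,v$.
\end{theorem}

\begin{proof}
For $K>b$, define
\[
  f_K^-(t)=\inf_{s\in\R}\{f(s)+K\,|t-s|\},\qquad
  f_K^+(t)=\sup_{s\in\R}\{f(s)-K\,|t-s|\}.
\]
The growth bound gives
\begin{equation}\label{eq:envelope}
  \pm f(s)+K\,|t-s|\ge-(a+b\,|t|)+(K-b)\,|t-s| ,
\end{equation}
and so $-(a+b\,|t|)\le f_K^-\le f\le f_K^+\le a+b\,|t|$. Both envelopes are
$K$-Lipschitz, being a finite infimum and a finite supremum of such functions. For
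fixed $t$ and $\delta>0$, \eqref{eq:envelope} also shows that only $|s-t|<\delta$
matters in their definitions once $K$ is large. Hence the gap $d_K=f_K^+-f_K^-$
tends to $0$ at every point where $f$ is continuous.

Since $0\le f-f_K^-\le d_K$, inequality \eqref{eq:monotone} gives
\[
  \|f(\A_n)\,v_n-f(\A)\,v\|
  \le\|d_K(\A_n)\,v_n\|+\|f_K^-(\A_n)\,v_n-f_K^-(\A)\,v\|+\|d_K(\A)\,v\| .
\]
By Lemma~\ref{lem:lipschitz} for $d_K$ and $f_K^-$, the right side tends to
$2\,\|d_K(\A)\,v\|$ as $n\to\infty$. Finally,
$\|d_K(\A)\,v\|^2=\int d_K^2\,d\mu_v\to0$ as $K\to\infty$ by dominated convergence,
because $0\le d_K\le2\,(a+b\,|t|)$ and $v\in\op D(\A)$.
\end{proof}

\subsection{Convergence for quadratically bounded functions}\label{sec:quadratic}

We now return to truncations. By Lemma~\ref{lem:core}, condition (G) in the next
two theorems holds whenever the infinite matrices satisfy (S).

\begin{theorem}\label{thm:operator}
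Let $\A_n$ and $\B_n$ be the truncations of self-adjoint operators $\A$ and $\B$ in
the same basis. Assume {\rm(G)} for both, and let $u,v\in\op V$.
\begin{enumerate}
\item Let $f_1$ and $f_2$ be real and linearly bounded. Suppose that they are
  continuous almost everywhere for the spectral measures of $(\A,u)$ and $(\B,v)$,
  respectively. Then
  \[
    \langle u,f_1(\A_n)\,f_2(\B_n)\,v\rangle\to\langle f_1(\A)\,u,f_2(\B)\,v\rangle .
  \]
\item Let $f$ be real and continuous $\mu_v$-almost everywhere, with
  $|f(t)|\le a+b\,t^2$. Then
  $\langle u,f(\A_n)\,v\rangle\to\langle u,f(\A)\,v\rangle$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:constant} and Theorem~\ref{thm:linear}, $f_1(\A_n)\,u\to f_1(\A)\,u$ and
$f_2(\B_n)\,v\to f_2(\B)\,v$. Taking the inner product proves statement~1. For
statement~2, take $\B=\A$, $f_1(t)=1+|t|$, and $f_2=f/f_1$, and observe that
$|f_2(t)|\le a+b\,|t|$.
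\end{proof}

Theorems~\ref{thm:linear} and~\ref{thm:operator} contain
\cite[Theorems~16--18]{SS}. The main theorem is the case of multiplication
operators.

\begin{theorem}\label{thm:main}
Let $\phi_0=1,\phi_1,\ldots$ be a complete orthonormal system of $\op L^2_w(\Omega)$.
Let $g$ be a real function with $g\,\phi_i\in\op L^2_w(\Omega)$ for all $i$, and
assume that $\op M[g]$ satisfies {\rm(S)}, or only {\rm(G)}. Let $f$ be
Riemann--Stieltjes integrable with respect to $\op M[g]$, or only continuous almost
everywhere for the distribution of $g$. If $|f(t)|\le a+b\,t^2$, then
\[
  \lim_{n\to\infty}[f(\bm M_n[g])]_{0,0}=\int_\Omega f(g(\bm x))\,w(\bm x)\,d\bm x .
\]
If two pairs $(f_1,g_1)$ and $(f_2,g_2)$ satisfy these assumptions and $f_1,f_2$ are
linearly bounded, then
\[
  \lim_{n\to\infty}[f_1(\bm M_n[g_1])\,f_2(\bm M_n[g_2])]_{0,0}
  =\int_\Omega f_1(g_1(\bm x))\,f_2(g_2(\bm x))\,w(\bm x)\,d\bm x .
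\]
Both limits hold also for the element $(i,j)$, with $\overline{\phi_i}\,\phi_j\,w$ in
place of $w$.
\end{theorem}

\begin{proof}
Take $u=\phi_i$ and $v=\phi_j$ in Theorem~\ref{thm:operator}.
\end{proof}

\begin{remark}
For $\op M[g]$, the space $\op V$ is a core exactly when it is dense in
$\op L^2_{(1+g^2)w}(\Omega)$. This gives a practical test for (G). It is passed by a
polynomial basis when $g$ is polynomially bounded and $w$ has a finite exponential
moment, since polynomials are dense for every measure with such a moment. The
Laguerre and Hermite examples of \cite{SS} are of this type.
\end{remark}

\subsection{Necessity of the graph condition}\label{sec:necessity}

Strong resolvent convergence, the starting point of \cite{SS}, is here a
consequence. The equivalence in the next statement is classical
\cite[Theorem~VIII.26]{RS}. The operators $\A_n$ need not be truncations.

\begin{corollary}\label{cor:bounded}
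Assume {\rm(G)}. If $v\in\op H$ and $f$ is bounded and continuous $\mu_v$-almost
everywhere, then $f(\A_n)\,\Pn v\to f(\A)\,v$. Moreover, {\rm(G)} is equivalent to
\begin{equation}\label{eq:srs}
  (\A_n-\ii)^{-1}\,\Pn\to(\A-\ii)^{-1}\quad\text{strongly}.
\end{equation}
\end{corollary}

\begin{proof}
We may take $f$ real. Let $u=\E([-R,R])\,v$, so that $u\in\op D(\A)$ and
$\mu_u\le\mu_v$. Choose $u_n\gr u$. By Theorem~\ref{thm:linear},
\[
  \limsup_{n\to\infty}\|f(\A_n)\,\Pn v-f(\A)\,v\|\le2\,\sup|f|\;\|v-u\| ,
\]
which tends to $0$ as $R\to\infty$. The choice $f(t)=(t-\ii)^{-1}$ gives
\eqref{eq:srs}.

Conversely, assume \eqref{eq:srs} and let $u\in\op D(\A)$. The vectors
$u_n=(\A_n-\ii)^{-1}\,\Pn\,(\A-\ii)\,u$ converge to $u$, and
$\A_nu_n=\Pn\,(\A-\ii)\,u+\ii\,u_n\to\A\,u$.
\end{proof}

With $\op H_n=\op H$, this includes the theorem of \cite[Section~3.2]{SS} on bounded
discontinuous functions of an arbitrary sequence that converges in the strong
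resolvent sense.

\begin{theorem}\label{thm:necessary}
The truncations of $\A$ satisfy {\rm(G)} if and only if
$\langle\phi_i,f(\A_n)\,\phi_j\rangle\to\langle\phi_i,f(\A)\,\phi_j\rangle$ for all
$i,j$ and all bounded Lipschitz functions $f$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lipschitz} and \eqref{eq:constant} show that (G) is sufficient. For
the converse, let $r(t)=(t-\ii)^{-1}$, and apply the convergence to
$\operatorname{Re}r$, $\operatorname{Im}r$, and $|r|^2$. The coordinates and the norm
of $r(\A_n)\,\phi_j$ then converge to those of $r(\A)\,\phi_j$, so the vectors
converge. As $\|r(\A_n)\,\Pn\|\le1$, this gives \eqref{eq:srs}, and hence (G).
\end{proof}

For semibounded $\A$, the truncations are known to approximate the Friedrichs
extension of $\A|_{\op V}$ \cite[Proposition~2.11]{FBL}. The next section shows the
effect on an integral when that extension differs from $\A$.

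\section{An example of convergence to a wrong value}\label{sec:example}

All the quantities in this example can be computed exactly. Take
\[
  \Omega=(0,1),\qquad w(x)=4x^3,\qquad g(x)=\frac1x,\qquad f(t)=\frac1{\max(t,1)} .
\]
The function $f$ is bounded and Lipschitz, and $I=\int_0^14x^4\,dx=4/5$. Let $\op V$
consist of the polynomials $p$ with
\[
  \ell(p):=\int_0^1p(x)\,(x-2x^3)\,dx=0 .
\]
We have $\ell(1)=0$ and $\ell(x)=-1/15$. Thus $\op V$ is spanned by $1$ and the
polynomials $x^j+15\,\ell(x^j)\,x$ for $j\ge2$. Orthonormalising these in
$\op L^2_w$ gives $\phi_0=1,\phi_1,\ldots$. Since $g^2w=4x$, every $g\,\phi_i$ lies in
$\op L^2_w$.

Suppose that $q\in\op L^1(0,1)$ and $\int_0^1p\,q\,dx=0$ for all $p\in\op V$. As a
functional on polynomials, $q$ is then a multiple of $\ell$. An integrable function
on $(0,1)$ is determined by its moments, so
\begin{equation}\label{eq:annihilator}
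  q(x)=\gamma\,(x-2x^3)\quad\text{almost everywhere, for some }\gamma\in\mathbb C .
\end{equation}
If $h\in\op L^2_w$ is orthogonal to $\op V$, we can take $q=h\,w$ and obtain
$|h|^2w=|\gamma|^2(1-2x^2)^2/(4x)$. This is integrable only for $\gamma=0$. The basis
is therefore complete, and every hypothesis listed in the statement of
\cite[Theorem~19]{SS} is satisfied.

Now consider the inner product
$\langle u,\psi\rangle_g=\int_0^1\overline u\,\psi\,g\,w\,dx$, whose weight is $4x^2$.
The Gram matrix of $\phi_0,\ldots,\phi_n$ in this inner product is $\bm M_n[g]$, and
$\langle\phi_i,x\rangle_g=\delta_{i,0}$. Hence $[\bm M_n[g]^{-1}]_{0,0}$ is the squared
norm of the projection of the function $x$ onto $\op H_n$ in $\op L^2_{gw}$. Since
$g\ge1$, the eigenvalues of $\bm M_n[g]$ are at least $1$, and
$f(\bm M_n[g])=\bm M_n[g]^{-1}$.

By \eqref{eq:annihilator} with $q=h\,g\,w$, the orthogonal complement of $\op V$ in
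$\op L^2_{gw}$ is spanned by $k(x)=1/x-2x$. Direct integration gives
\[
  \|x\|_g^2=\frac45,\qquad \langle k,x\rangle_g=-\frac4{15},\qquad
  \|k\|_g^2=\frac{28}{15}.
\]
The approximations therefore increase to
\[
  \lim_{n\to\infty}[f(\bm M_n[g])]_{0,0}
  =\|x\|_g^2-\frac{|\langle k,x\rangle_g|^2}{\|k\|_g^2}
  =\frac45-\frac4{105}=\frac{16}{21}\ne I .
\]
By Theorem~\ref{thm:main}, both (G) and (S) fail for this basis.

\section{Conclusions}\label{sec:conclusions}

When the infinite matrix is self-adjoint on its maximal domain, or more generally
when (G) holds, the matrix method converges for quadratically bounded outside
functions that are continuous almost everywhere for the distribution of $g$. The
proof consists of one estimate for Lipschitz functions and one passage to
envelopes. Besides the spectral theorem and basic Hilbert space geometry, it uses
only dominated convergence.

Condition (G) is also necessary for all matrix elements to converge correctly.
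Completeness of the basis and square integrability of the functions $g\,\phi_i$ do
not suffice, even for a bounded Lipschitz outside function.

\appendix
\section{Riemann--Stieltjes integrability and continuity almost everywhere}
\label{app}

In \cite{SS}, integrability with respect to $\A$ means Riemann--Stieltjes
integrability with respect to every $\rho(t)=\mu_v((-\infty,t])$, on each finite
interval whose endpoints are not eigenvalues. In a separable space there are only
countably many eigenvalues, so these intervals exhaust $\R$. The following half of
Lebesgue's criterion thus yields our regularity assumption.

\begin{lemma}
Let $\mu$ be a finite Borel measure on $\R$, let $\rho(t)=\mu((-\infty,t])$, and let
$f$ be bounded on $[\alpha,\beta]$. Suppose that $f$ is Riemann--Stieltjes integrable
there with respect to $\rho$, or that it is Darboux--Stieltjes integrable and
continuous at the atoms of $\mu$. Then $f$ is continuous $\mu$-almost everywhere in
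$(\alpha,\beta)$.
\end{lemma}

\begin{proof}
For $\eta>0$, let $D_\eta$ be the set of points of $(\alpha,\beta)$ at which the
oscillation of $f$ is at least $\eta$. There are partitions for which the upper and
lower sums $S^+$ and $S^-$ are arbitrarily close, and whose division points carry no
mass of $D_\eta$. In the first case, every sufficiently fine partition has close
sums, so the countably many atoms can be avoided. In the second case, $D_\eta$
contains no atom.

On each open cell $(t_{k-1},t_k)$ that meets $D_\eta$, the oscillation of $f$ is at
least $\eta$, and the mass of the cell is at most $\rho(t_k)-\rho(t_{k-1})$. Hence
$\eta\,\mu(D_\eta)\le S^+-S^-$, and so $\mu(D_\eta)=0$. Every discontinuity lies in
$D_{1/j}$ for some positive integer $j$.
\end{proof}

\end{document}
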